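# A Short Stability Proof for Event-Triggered Tracking over Multiple Networks, with a Corrected Threshold Range under Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the input-to-state stability theorem of Ren and Dimarogonas for event-triggered tracking over asynchronous networks with delays. As printed, that theorem holds only because its hypotheses contradict each other. We make the hypotheses consistent and give a short proof under the original bounds on sampling periods and delays. The proof requires that each network is time-triggered, is delay-free, or has a triggering threshold satisfying one additional inequality. A variant covers all sufficiently small thresholds. We do not obtain the whole original threshold range when delays and skipped samples occur together, and this is impossible: a linear system with a nonstandard protocol satisfies all the repaired hypotheses and has an unbounded solution.

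## I. Introduction

Agents that track references over shared networks must cope with sampling, scheduling and delays. Periodic event-triggered control reduces the traffic by testing, at each sampling instant, whether a transmission is needed. The design problem is to bound the maximally allowable sampling period (MASP), the maximally allowable delay (MAD) and the triggering threshold so that stability is preserved.

The standard tools come from the emulation approach. Carnevale, Teel and Nešić [2] weighted the network-induced error by the solution of a Riccati equation. Heemels, Teel, van de Wouw and Nešić [3] used two such weights to handle delays, and Postoyan et al. [4] treated tracking. For delay-free networks, Wang, Postoyan, Nešić and Heemels [5] handled skipped samples by taking the maximum of the weighted error and the triggering function. Delays are treated with dynamic triggering rules in [6], [7]. Ren and Dimarogonas [1] combined a static rule with delays and multiple networks. Their main result, [1, Theorem 1], asserts input-to-state stability (ISS) of the tracking error.

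We look for a short proof of that result and find that its statement needs correction.

1. The printed hypotheses cannot be satisfied (Proposition 1). This proves the printed theorem in two lines, but leaves it without content.
2. After the natural repair, the theorem holds if each network is time-triggered, is delay-free, or satisfies the additional inequality (16) (Theorem 1). Sufficiently small thresholds are also admissible (Proposition 2). The MASP and MAD bounds of [1] are unchanged.
3. With no additional restriction, the repaired theorem is false (Proposition 3). Our result therefore falls short of the intended statement of [1], and some restriction is unavoidable.

The weights in our proof come from [2], [3], and the use of a maximum comes from [5]. The new step is to keep the previous error term in the maximum until the next packet arrives. The triggering term then never has to be switched off, and the analysis reduces to two flow estimates and three jump checks. Working with the square root of the Lyapunov function also removes the splitting of disturbance terms used in [1]. No lemma of [1] is used.

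Sections II and III fix the notation and the model. Section IV states the results, Section V gives the counterexample, and Section VI concludes. The stability proofs are in the appendices. Equation numbers of [1] refer to its arXiv version.

## II. Preliminaries

We use the classes $\mathcal K_\infty$ and $\mathcal{KLL}$ and hybrid time $(t,j)$ as in [8], where $j$ counts jumps. The norm $\|v\|_{(t,j)}$ is the larger of the essential supremum of $|v|$ along flows and its supremum at jumps, up to $(t,j)$.

For a locally Lipschitz function $\Psi$ of the state, $\dot\Psi$ denotes Clarke's generalized derivative in the direction of the flow map. It bounds the time derivative of $\Psi$ along a solution at almost every time. It is the support function of the convex hull of the limiting gradients, and any null set may be ignored in forming those limits [9, Proposition 2.1.2 and Theorem 2.5.1]. Hence an almost-everywhere gradient inequality with continuous data, which is the form used in [1], gives the same inequality for $\dot\Psi$ everywhere.

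## III. Problem Formulation and Hybrid Model

For $i\in\{1,\dots,N\}$, the agent, its reference and its controller are

$$
\dot x_{\rm p}^i=f_{\rm p}^i(x_{\rm p},\hat u_{\rm c}^i+\hat u_{\rm f}^i,w_{\rm p}),\quad
\dot x_{\rm r}^i=f_{\rm p}^i(x_{\rm r},\hat u_{\rm f}^i,w_{\rm r}),\quad
\dot x_{\rm c}^i=f_{\rm c}^i(x_{\rm c}^i,\hat y_{\rm p}^i,\hat y_{\rm r}^i,w_{\rm c}).
\tag{1}
$$

Network $i$ carries $z_i=(y_{\rm p}^i,y_{\rm r}^i,u_{\rm f}^i,u_{\rm c}^i)$, which collects the two outputs, the feedforward input and the feedback input. A hat marks the value held by the receiver. The errors $e_{\rm p},e_{\rm r},e_{\rm f},e_{\rm c}$ are the held values minus the true values. Set

$$
\eta=x_{\rm p}-x_{\rm r},\quad x=(\eta,x_{\rm r},x_{\rm c}),\quad e_{\rm a}=(e_{\rm p}-e_{\rm r},e_{\rm c}),\quad e_i=(e_{\rm a}^i,e_{\rm r}^i,e_{\rm f}^i),
$$

and let $w=(w_{\rm p},w_{\rm r},w_{\rm c})$ and $v=(e_{\rm r},e_{\rm f},w)$.

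Network $i$ has a clock $\delta_i$, a timer $\tau_i$, a memory $m_i$, a counter $\kappa_i\in\mathbb N$ and a mode $b_i\in\{0,1\}$. The state is $X=(x,e,m,\delta,\tau,\kappa,b)$, and $z_i$ is a continuously differentiable function of $(x,\delta)$. Let $T_i$ be the MASP, $\Delta_i\in[0,T_i]$ the MAD, and $\varepsilon_i\in(0,T_i)$ the least sampling interval. The timers always satisfy $\tau_i\in[0,T_i]$, and $\tau_i\le\Delta_i$ when $b_i=1$. During flows,

$$
\dot x=f(\delta,x,e,w),\qquad \dot e=g(\delta,x,e,w),\qquad \dot\delta_i=\dot\tau_i=1,
\tag{2}
$$

where $f$ and $g$ are continuous, and $m,\kappa,b$ are constant. Each jump affects one network and is of one of two kinds.

- **Sample** (allowed if $b_i=0$ and $\tau_i\ge\varepsilon_i$). Set $\tau_i^+=0$ and $b_i^+=1$. If the triggering function $\Gamma_i$ is nonnegative, a packet is *sent*: $m_i^+=h_i(\kappa_i,e_i)-e_i$ and $\kappa_i^+=\kappa_i+1$, where $h_i$ is the protocol. Otherwise the sample is *skipped*.
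- **Update** (allowed if $b_i=1$). Set $b_i^+=0$ and $m_i^+=-e_i-m_i$. If a packet is in transit, it is *delivered*: $e_i^+=e_i+m_i$. After a skipped sample, $e_i^+=e_i$.

A solution starting with $b_i=1$ may or may not have a packet in transit.

*Remark 1.* These are the dynamics specified by [1, Assumption 3, (13), (17)]. The formulas [1, (19), (23)] differ from them in three places, which we treat as misprints. The flow set is written as a union instead of an intersection. The function $\Gamma_i$ is evaluated at the update instead of at the sample. The errors of the other networks are overwritten.

**Definition 1.** The system is *ISS from $v$ to $(\eta,e_{\rm a})$* if there are $\beta\in\mathcal{KLL}$ and $\chi\in\mathcal K_\infty$ such that every solution satisfies

$$
|(\eta(t,j),e_{\rm a}(t,j))|\le\beta(|X(0,0)|,t,j)+\chi(\|v\|_{(t,j)}).
$$

Since $\chi(r_1+r_2+r_3)\le\sum_k\chi(3r_k)$, this gives the estimate [1, (37)] with separate gains for $e_{\rm f}$, $e_{\rm r}$ and $w$.

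## IV. Tracking Performance Analysis

### A. Assumptions

We bound all disturbance gains of [1] using a single $\sigma\in\mathcal K_\infty$, and we fix $\alpha_1,\alpha_2\in\mathcal K_\infty$. The inequalities below hold for all values of their arguments.

**Assumption 1.** For each $i$ there are $\lambda_i\in[0,1)$ and a function $W_i\ge0$, locally Lipschitz in $(e_i,m_i)$, such that

$$
\alpha_1(|e_{\rm a}^i|)\le W_i(e_i,m_i,\kappa_i,b_i)\le\alpha_2(|(e_i,m_i)|),\tag{3}
$$

$$
W_i(e_i,h_i(\kappa_i,e_i)-e_i,\kappa_i+1,1)\le\lambda_iW_i(e_i,m_i,\kappa_i,0)+\sigma(|v|),\tag{4}
$$

$$
W_i(e_i,m_i,\kappa_i,1)\le W_i(e_i,m_i,\kappa_i,0),\tag{5}
$$

$$
W_i(e_i+m_i,-e_i-m_i,\kappa_i,0)\le W_i(e_i,m_i,\kappa_i,1)+\sigma(|v|).\tag{6}
$$

**Assumption 2.** There are locally Lipschitz functions $V(x)\ge0$ and $\varphi_{ib}(z_i)\ge0$ with $\varphi_{ib}(0)=0$, continuous functions $H_{ib}(x,e)\ge0$ and $K_{ib}(x,e,m,w)\ge0$, and constants $\mu,\theta_{ib},\gamma_{ib}>0$, $L_{ib}\ge0$, $\bar L_{ib}\in\mathbb R$ such that

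$$
\alpha_1(|\eta|)\le V(x)\le\alpha_2(|x|),\tag{7}
$$

$$
\dot W_i\le L_{ib_i}W_i+H_{ib_i}+\sigma(|v|),\tag{8}
$$

$$
\dot V\le-\mu V-\sum_{i=1}^N R_i+\sigma^2(|v|),\tag{9}
$$

$$
\dot\varphi_{ib_i}\le\bar L_{ib_i}\varphi_{ib_i}+K_{ib_i}+H_{ib_i}^2+\sigma^2(|v|),\tag{10}
$$

where $W_i=W_i(e_i,m_i,\kappa_i,b_i)$ and

$$
R_i:=H_{ib_i}^2+K_{ib_i}+\varphi_{ib_i}-(\gamma_{ib_i}^2-\theta_{ib_i})W_i^2.\tag{11}
$$

These are Assumptions 4–6 of [1] with two relaxations. We allow $H_{ib}$ to vanish, which (9) forces at the origin (see Step 1 of Appendix A). We also let the upper bound in (3) depend on $m_i$, for the following reason.

**Proposition 1.** If the upper bound in (3) is $\alpha_2(|e_i|)$, as in [1, (24)], then no function satisfies Assumption 1. Hence [1, Theorem 1], as printed, holds vacuously.

*Proof.* Take $e=0$, $w=0$ and any $m_i$ whose component $m_{\rm a}^i$ is nonzero. Then (3) and (6) give

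$$
0<\alpha_1(|m_{\rm a}^i|)\le W_i(m_i,-m_i,\kappa_i,0)\le W_i(0,m_i,\kappa_i,1)\le\alpha_2(0)=0.\qquad\blacksquare
$$

### B. Decentralized Event-Triggered Mechanisms

As in [1, (32)–(34)], the function tested at a sample is

$$
\Gamma_i=\gamma_{i0}W_i^2(e_i,m_i,\kappa_i,0)-\rho_i\bar\lambda_i\varphi_{i0}(z_i),\tag{12}
$$

where

$$
0\le\rho_i<1,\qquad\rho_i(\bar L_{i0}+\gamma_{i0})<1,\qquad
\bar\lambda_i=\max\Big\{\lambda_i,\frac{\rho_i\gamma_{i0}}{1-\rho_i\bar L_{i0}}\Big\}.\tag{13}
$$

If $\rho_i=0$, every sample is sent and the network is time-triggered. The next assumption is the MASP and MAD condition [1, (35)–(36)].

**Assumption 3.** For each $i$ and $b\in\{0,1\}$ there are $\varrho_{ib}>0$ and a solution of

$$
\dot\phi_{ib}=-2L_{ib}\phi_{ib}-\gamma_{ib}\big[(1+\varrho_{ib})\phi_{ib}^2+1\big]\tag{14}
$$

with $\phi_{ib}(0)>1$, $(1+\varrho_{ib})\bar\lambda_i^2\phi_{ib}^2(0)<1$ and $\phi_{ib}(T_i)>0$, such that

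$$
\begin{aligned}
\gamma_{i0}\phi_{i0}(\tau)&\ge(1+\varrho_{i1})\bar\lambda_i^2\gamma_{i1}\phi_{i1}(0),&&\tau\in[0,T_i],\\
\gamma_{i1}\phi_{i1}(\tau)&\ge(1+\varrho_{i0})\gamma_{i0}\phi_{i0}(\tau),&&\tau\in[0,\Delta_i].
\end{aligned}\tag{15}
$$

### C. Main Results

**Theorem 1.** Let Assumptions 1–3 hold with the mechanisms (12)–(13). Suppose that each network satisfies at least one of the following conditions:

1. $\rho_i=0$;
2. $\Delta_i=0$;
3. $\phi_{i0}$ stays positive on $[0,T_i+\Delta_i]$, and

$$
\rho_i\bar\lambda_i\phi_{i0}(0)\Big(\bar L_{i0}+\frac{\gamma_{i0}}{\phi_{i0}(T_i+\Delta_i)}\Big)\le1.\tag{16}
$$

Then the system is ISS from $(e_{\rm r},e_{\rm f},w)$ to $(\eta,e_{\rm a})$.

The proof is in Appendix A. It does not use (5), the case $b_i=1$ of (10), or the graph assumptions of [1]. The time $T_i+\Delta_i$ appears for a simple reason. After a skipped sample, the error may grow for $T_i$ until the next sample, and for a further $\Delta_i$ until the packet arrives.

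Condition 3 is unavailable if $\phi_{i0}$ reaches zero by time $T_i+\Delta_i$. The next result, proved in Appendix B, also covers that situation.

**Proposition 2.** Theorem 1 remains true if, for any of the networks, condition 3 is replaced by

$$
\rho_i\Big(\bar L_{i0}+\frac{\gamma_{i0}}{\varsigma_i\phi_{i0}(T_i)}\Big)\le1,\qquad
\varsigma_i:=\min\Big\{\frac{\varrho_{i0}}{1+\varrho_{i0}},\ \frac{\varrho_{i1}}{1+\varrho_{i1}}\frac{\phi_{i0}(T_i)}{\phi_{i0}(0)}\Big\}.\tag{17}
$$

Lowering $\rho_i$ does not increase $\bar\lambda_i$, so it preserves Assumption 3. Thus every MASP and MAD pair allowed by Assumption 3 is valid for all sufficiently small thresholds.

*Remark 2.* The proof in [1] uses $\max\{\gamma_{ib_i}\phi_{ib_i}W_i^2,(1-b_i)\rho_i\varphi_{ib_i}\}$. The second entry is switched off at every sample and on at every update. Step 3 of that proof evaluates the maximum by the second entry after a skipped sample, and by the first entry alone after an update. Neither evaluation is justified, and the next section shows that the gap cannot be closed.

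## V. A Counterexample

**Proposition 3.** There is a linear system of the form (1), with $N=1$ and protocol $h(\kappa,e)=0.999e$, that satisfies Assumptions 1–3 and (13) and has a solution with $v\equiv0$ and $e_{\rm a}$ unbounded.

The rest of this section is the proof. Fix

$$
\ell=0.999,\qquad q=1.01,\qquad t_0=0.00099.
$$

We first choose a large integer $k$ and then a small $\nu>0$. No requirement on $k$ will involve $\nu$.

### A. The System and Assumptions 1–2

Take $u_{\rm f}=0$, no disturbance, $y_{\rm p}=x_{\rm p}$, $y_{\rm r}=x_{\rm r}$, $u_{\rm c}=x_{\rm c}$, and

$$
f_{\rm p}(x_{\rm p},u)=-\nu x_{\rm p}-u,\qquad f_{\rm c}(x_{\rm c},y_{\rm p},y_{\rm r})=-\nu x_{\rm c}+y_{\rm p}-y_{\rm r}.
$$

Write $\xi=\eta+\mathrm ix_{\rm c}$ and $E=(e_{\rm p}-e_{\rm r})+\mathrm ie_{\rm c}$, and let $M\in\mathbb C$ be the corresponding part of $m$. Then

$$
\dot\xi=-\nu\xi+\mathrm i(\xi+E),\qquad\dot E=-\dot\xi.
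$$

Put $r=\nu|\xi|$ and $n_b=\max\{\ell^b|E|,|E+M|\}$, a form taken from [3]. Assumption 1 holds with $W=n_b^k$ and $\lambda=\ell^k$ by direct substitution. Define

$$
\gamma_0=\frac{6q^{1-k}}{\nu},\quad\gamma_1=\frac{\gamma_0}{\lambda},\quad\theta_b=\frac{\gamma_b^2}{3},\quad L_b=L=\frac{kq}{\nu},\quad\bar L_b=0,\quad\mu=\frac\nu2,
$$

$$
V=\frac{\gamma_0^2r^{2k}}{2\nu},\qquad H_b=\frac{\gamma_0r^k}{3},\qquad\varphi_b=H_b^2,\qquad K_b=\frac{\gamma_0^2|E|^{2k}}{9}.
$$

Condition (7) is clear. We have $\dot W\le kn_b^{k-1}|\dot E|$ and $|\dot E|\le(1+\nu)r/\nu+n_b/\ell$. The arithmetic–geometric mean inequality gives $kn_b^{k-1}r\le(k-1)qn_b^k+q^{1-k}r^k$. Together these give (8) for small $\nu$.

Next, $\dot r\le\nu(|E|-r)$, so $\frac{d}{dt}r^{2k}\le\nu(|E|^{2k}-r^{2k})$. This gives (10). Since $\gamma_bW\ge\gamma_0|E|^k$, it also gives (9):

$$
\mu V+R\le\gamma_0^2\Big(\tfrac{17}{36}r^{2k}-\tfrac59|E|^{2k}\Big)\le\tfrac12\gamma_0^2\big(r^{2k}-|E|^{2k}\big)\le-\dot V.
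$$

### B. The Trigger and Assumption 3

Let $\rho=\lambda/\gamma_0$. Then (13) holds for small $\nu$, with $\bar\lambda=\lambda$. A sample is sent exactly when

$$
n_0\ge3^{-1/k}\ell\,r,\tag{18}
$$

and $3^{-1/k}\ell\in(0.99895,0.999)$ for large $k$.

Take $T=\Delta=\nu t_0$, $\varrho_b=1$, $\phi_0(0)=1/(2\lambda)$ and $\phi_1(0)=2$. These initial values are admissible for large $k$. Since $qt_0<-\ln\ell$, we also have $e^{-2LT}\ge16\lambda^2$ for large $k$.

Let $y_b(\tau)=e^{2L\tau}\phi_b(\tau)/\phi_b(0)$. As long as $\tau\le T$ and $y_b\ge0$, equation (14) gives

$$
0\le-\dot y_b\le\gamma_b\big(2\phi_b(0)+\lambda^{-2}/\phi_b(0)\big)\le5\gamma_0\lambda^{-3}.
$$

Now $5\gamma_0\lambda^{-3}T=30qt_0(q\ell^3)^{-k}$, which tends to zero because $q\ell^3>1$. Hence $\frac12\le y_b\le1$ on $[0,T]$ for large $k$. Since $\gamma_1\phi_1(0)=4\gamma_0\phi_0(0)$, both inequalities in (15) follow.

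### C. An Unbounded Solution

Start with $x_{\rm r}=e_{\rm r}=e_{\rm f}=0$, so that $v\equiv0$. Measure time in units of $\nu$ and put $\zeta=\mathrm iE/(\nu\xi)$, so that $|\zeta|=|E|/r$. During flows,

$$
\xi'/\xi=\mathrm i\nu+\nu^2(\zeta-1),\qquad\zeta'=(1-\mathrm i\nu\zeta)\big(1-\mathrm i\nu(\zeta-1)\big).\tag{19}
$$

While $\zeta$ stays bounded, it therefore grows at rate $1+O(\nu)$. A delivery subtracts from it $(1-\ell)$ times its value at the sending time, up to $O(\nu)$. Set

$$
A=0.9989,\qquad t_1=(1+\ell+\ell^2)\big((1-\ell)A-\ell t_0\big)\in(0,3\cdot10^{-5}).
$$

We repeat a cycle of length $3t_0+t_1<0.003$. Samples are taken at $0,t_0,2t_0,3t_0$, and their updates follow after delays $0,t_0,t_0,0$. An update due at the next sampling instant is processed before that sample. This schedule is admissible with $\varepsilon=\nu t_1$.

Suppose first that $\zeta(0)=A$, that the first sample is skipped, that the other three are sent, and that the $O(\nu)$ terms are dropped. At the three sent samples, $\zeta$ equals

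$$
Z_1=A+t_0=0.99989,\quad Z_2=\ell Z_1+t_0=0.99988011,\quad Z_3=\ell Z_2+t_0=0.99987022\ldots
$$

The cycle ends at $\ell Z_3+t_1=A$. On its four flow intervals, the mean of $\zeta-1$ is at least $-0.000605$, $0.000385$, $0.000375$ and $-0.00113$, respectively. Hence the integral of $\zeta-1$ over the cycle is at least $0.000155\,t_0-0.00113\,t_1>10^{-7}$.

Now consider the exact dynamics, and suppose that a cycle starts with

$$
|\zeta-A|\le10^{-5},\qquad|E+M|\le r/2.\tag{20}
$$

By (18), the first sample is skipped. From then on, $\zeta$ stays within $10^{-5}+O(\nu)$ of the path computed above. It exceeds $0.999$ in modulus at each of the next three samples in turn, so they are sent.

Each delivery multiplies the deviation from that path by $\ell$, up to $O(\nu)$. The cycle therefore ends with $|\zeta-A|\le\ell^3\,10^{-5}+O(\nu)$. At that time $E+M$ is the change in $E$ since the last delivery, so $|E+M|\le(t_1+O(\nu))r$. Thus (20) holds again if $\nu$ is small.

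By (19), $\ln|\xi|$ increases in every cycle by at least $\nu^2(10^{-7}-3\cdot10^{-8}-O(\nu))$, a fixed positive amount. Starting from $\xi=1$, $\zeta=A$, $M=-E$, $b=0$ and $\tau=\varepsilon$, we obtain $|e_{\rm a}|=\nu|\zeta||\xi|\to\infty$. $\blacksquare$

## VI. Conclusions

Under consistent hypotheses, the ISS conclusion of [1] has a short proof for time-triggered networks, for delay-free networks, and for delayed event-triggered networks satisfying (16) or (17). The MASP and MAD bounds need no change, but the threshold range does. Our counterexample uses a protocol that is allowed by the hypotheses but is neither Round-Robin nor Try-Once-Discard. We have not determined whether the additional restriction can be removed for those two protocols.

## Appendix A: Proof of Theorem 1

We omit the index $i$ when discussing one network. Decreasing $\theta_b$ preserves (9), so we assume $\theta_b\le\gamma_b^2$.

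**Weights.** We need positive decreasing weights $p_0$ on $[0,T]$ and $p_1$ on $[0,\Delta]$ such that, with $c:=\rho\bar\lambda p_0(0)/\gamma_0$,

$$
\dot p_b\le-2L_bp_b-p_b^2-\gamma_b^2,\qquad p_0(T)\ge\lambda^2p_1(0),\qquad p_1\ge p_0\ \text{on }[0,\Delta].\tag{A.1}
$$

If $\rho>0$, we also need $p_0$ to satisfy its differential inequality on $[0,T+\Delta]$, with

$$
0<c\le1,\qquad p_*:=p_0(T+\Delta)>0,\qquad\bar L_0+\gamma_0^2/p_*\le1/c.\tag{A.2}
$$

Under condition 1 or 3, take $p_b=\gamma_b\phi_b$.

Under condition 2 with $\rho>0$, the inequalities (15) give $\phi_0(T)\ge\bar\lambda^2\phi_0(0)$. The function $u=\ln\phi_0$ satisfies $\dot u\le-\Omega(u)$, where $\Omega(u)=2L_0+2\gamma_0\cosh u$. Since $1/\Omega$ is even and decreasing in $|u|$,

$$
T\le\int_{\ln\phi_0(T)}^{\ln\phi_0(0)}\frac{du}{\Omega(u)}\le\int_{\ln\bar\lambda}^{-\ln\bar\lambda}\frac{du}{\Omega(u)}.
$$

The last integral is the time in which the solution of $\dot\psi=-2L_0\psi-\gamma_0(\psi^2+1)$ falls from $\psi(0)=1/\bar\lambda$ to $\bar\lambda$. So $\psi(T)\ge\bar\lambda$. Take $p_0=\gamma_0\psi$ and $p_1(0)=p_0(0)$, which is the only value of $p_1$ needed. Then (A.1) holds, $c=\rho$, and (A.2) follows from (13).

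Finally, set $\bar p=\max_{i,b}p_{ib}(0)$ and $2a=\min_{i,b}\{\mu,\theta_{ib}/\bar p\}$.

**Step 1: The Lyapunov function.** Fix a solution. Call a sample *settled* once it has been skipped or its packet has been delivered. Let $s$ be the time since the latest settled sample was taken, and let $(\tilde m,\tilde\kappa)$ be the value of $(m,\kappa)$ just after it was settled. Initially, put $(s,\tilde m,\tilde\kappa)=(\tau,m,\kappa)$. Then $s\le T+\Delta$ always. When no packet is in transit, $s=\tau$ and $\tilde\kappa=\kappa$.

With $\tilde W=W(e,\tilde m,\tilde\kappa,0)$, define

$$
P_0=p_0(s)\tilde W^2,\qquad P_1=p_1(\tau)W^2(e,m,\kappa,1),\qquad S=\max\{P_0,\,P_1,\,c\varphi_0(z)\}.
$$

The entry $P_1$ is included only while a packet is in transit. If $\rho=0$, we omit $c\varphi_0$, and we also omit $P_0$ during transit. Let $U=V+\sum_iS_i$.

Each $S_i$ has an entry $P_0$ or $P_1$ whose weight is at least $p_{i0}(T_i)$. By (3) and (7), there is $\alpha_3\in\mathcal K_\infty$ with

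$$
|(\eta,e_{\rm a})|\le\alpha_3(\sqrt U).\tag{A.3}
$$

At $(x,e,m,w)=0$, the function $V$ is minimal, so $\dot V\ge0$. There (9) forces $H_{i0}=\varphi_{i0}=0$. Continuity, (3) and (7) then give $\alpha_4\in\mathcal K_\infty$, independent of the solution, with

$$
\sqrt{U(0,0)}\le\alpha_4(|X(0,0)|).\tag{A.4}
$$

Now fix a hybrid time $(t,j)$ and a number $d>\sigma(\|v\|_{(t,j)})$. Steps 2 and 3 apply up to $(t,j)$.

**Step 2: Flows.** In this step, dots denote time derivatives along the solution. The entries of $S$ are absolutely continuous during flows. So at almost every time, $\dot S$ equals the derivative of any entry attaining the maximum. Choose such an entry for each network.

Give $P_1$ the label $(m,\kappa,1)$, and give $P_0$ and $c\varphi_0$ the label $(\tilde m,\tilde\kappa,0)$. The inequalities (8)–(10) hold for every value of $(m,\kappa,b)$, and the dynamics (2) do not involve these variables. We may therefore evaluate (8)–(11) at the chosen labels.

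*Case 1: the chosen entry is $P_b=p_bW^2$.* By (A.1) and (8),

$$
\begin{aligned}
\dot S&\le-(p_b^2+\gamma_b^2)W^2+2p_bW(H_b+d)\\
&\le H_b^2-(\gamma_b^2-\theta_b)W^2-2aS+2d\sqrt{\bar pS}\\
&\le R-2aS+2d\sqrt{\bar pS}.
\end{aligned}\tag{A.5}
$$

*Case 2: the chosen entry is $c\varphi_0$.* Here $S\ge P_0\ge p_*\tilde W^2$. By (10) and (A.2),

$$
\begin{aligned}
\dot S&\le\bar L_0S+K_0+H_0^2+d^2\\
&=R+(\bar L_0-1/c)S+(\gamma_0^2-\theta_0)\tilde W^2+d^2\\
&\le R-(\theta_0/p_*)S+d^2\le R-2aS+d^2.
\end{aligned}\tag{A.6}
$$

Adding these estimates to (9) cancels every $R_i$ and leaves

$$
\dot U\le-2aU+2Nd\sqrt{\bar pU}+(N+1)d^2.
$$

Put $Y=\sqrt{U+d^2}$ and $C=a+N\sqrt{\bar p}+(N+1)/2$. Since $d\le Y$ and $\sqrt U\le Y$,

$$
\dot Y\le-aY+Cd.\tag{A.7}
$$

**Step 3: Jumps.** A jump of one network leaves $V$, $z$ and the other $S_i$ unchanged. An update after a skipped sample leaves $S$ unchanged as well. Each remaining jump creates one new entry and may delete old ones.

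- *Skipped sample.* Since $\Gamma<0$, we have $P_0^+=p_0(0)W^2(e,m,\kappa,0)<c\varphi_0\le S$.
- *Sent sample.* By (4), applied with $\tilde m$, and by (A.1),
$$\sqrt{P_1^+}\le\sqrt{p_1(0)}\,(\lambda\tilde W+d)\le\sqrt{P_0}+d\sqrt{\bar p}.$$
- *Delivery.* By (6) and (A.1),
$$\sqrt{P_0^+}\le\sqrt{p_0(\tau)}\,\big(W(e,m,\kappa,1)+d\big)\le\sqrt{P_1}+d\sqrt{\bar p}.$$

In all cases $\sqrt{S^+}\le\sqrt S+d\sqrt{\bar p}$. Since $Y$ is the Euclidean norm of $(d,\sqrt V,\sqrt{S_1},\dots,\sqrt{S_N})$, the triangle inequality gives

$$
Y^+\le Y+Cd.\tag{A.8}
$$

**Step 4: Convergence.** Let $\varepsilon=\min_i\varepsilon_i$. A half-open time interval of length $\varepsilon$ contains at most one sample and two updates of each network, hence at most $3N$ jumps. Integrating (A.7) and (A.8) gives

$$
Y(t,j)\le e^{-at}Y(0,0)+Cd\Big(\frac1a+\frac{3N}{1-e^{-a\varepsilon}}\Big).
$$

Use $Y(0,0)\le\sqrt{U(0,0)}+d$ and (A.4), and let $d\downarrow\sigma(\|v\|_{(t,j)})$. For a constant $C'$ independent of the solution,

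$$
\sqrt{U(t,j)}\le e^{-at}\alpha_4(|X(0,0)|)+C'\sigma(\|v\|_{(t,j)}).
$$

The jump count also gives $j\le3N(1+t/\varepsilon)$, that is, $t\ge\frac t2+\frac{\varepsilon j}{6N}-\frac\varepsilon2$. By (A.3), Definition 1 holds with

$$
\beta(r,t,j)=\alpha_3\Big(2e^{-a\left(\frac t2+\frac{\varepsilon j}{6N}-\frac\varepsilon2\right)}\alpha_4(r)\Big),\qquad\chi(r)=\alpha_3\big(2C'\sigma(r)\big).\qquad\blacksquare
$$

## Appendix B: Proof of Proposition 2

Consider a network satisfying (17) with $\rho>0$, and take $p_b=\gamma_b\phi_b$. During transit, replace the entries $P_0$ and $P_1$ by the single entry

$$
Q=\varsigma p_0(\tau)\tilde W^2+(1-\varsigma)P_1.
$$

Then $S\ge p_*\tilde W^2$ at all times, where now $p_*:=\varsigma p_0(T)$. Since $c\le\rho$, condition (17) gives the inequalities in (A.2) for this $p_*$. So Step 1 and Case 2 of Step 2 are unchanged.

For Case 1, apply the second line of (A.5) to $p_0(\tau)\tilde W^2$ and to $P_1$, and average with weights $\varsigma$ and $1-\varsigma$. Give $Q$ whichever of the two labels makes $H_b^2-(\gamma_b^2-\theta_b)W^2$ larger. Concavity of the square root then yields the last line of (A.5) for $Q$.

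Finally, (15) and the definition of $\varsigma$ give

$$
\varsigma p_0(0)+\lambda^2p_1(0)\le p_0(T),\qquad p_0\le(1-\varsigma)p_1\ \text{on }[0,\Delta].
$$

The first inequality, with (4) and the triangle inequality, gives $\sqrt{Q^+}\le\sqrt{P_0}+d\sqrt{\bar p}$ at a sent sample. The second, with (6), gives $\sqrt{P_0^+}\le\sqrt Q+d\sqrt{\bar p}$ at a delivery. The rest of Steps 3 and 4 is unchanged. $\blacksquare$
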